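\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\sgn}[2]{\lceil #1\rfloor^{#2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LG}{L_{\mathcal{G}}}

\title{A Short Convergence Proof for High Order Exact Dynamic Consensus, with Corrected Gain Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The EDCHO protocol lets the agents of a connected undirected network track the average of their reference signals, and its first $m$ derivatives, exactly after a finite time. It requires suitable gains, internal states that initially sum to zero, and a bound on the disagreement between the $(m+1)$-th derivatives of the signals. This article gives a short elementary proof of convergence for every order and every such graph. The Lyapunov function is a maximum of $m+1$ terms, each checked by the same two-term estimate. The original theorem selects all gains but the first by asking that a scalar differentiator be stable. Read as a claim about every such selection, it is false. We prove that claim for trees, after rescaling the disturbance bound, and for all connected graphs, after replacing the scalar differentiator by its network version. Two counterexamples show that neither correction can be omitted.
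\end{abstract}

\section{Introduction}

Many tasks in distributed estimation and control require a group of agents to follow the average of time-varying signals while communicating only with their neighbors. Linear protocols do so up to a steady-state error \cite{kia}. First order sliding modes remove this error, but need bounded first derivatives and produce chattering \cite{george}. Aldana-L\'opez, Arag\"u\'es and Sag\"u\'es \cite{edcho} addressed both drawbacks with EDCHO, a network analogue of Levant's differentiator \cite{levant}.

Two convergence arguments are known to us. The one in \cite{edcho} treats trees by means of Levant's contraction lemmas, and then adds cycles one at a time through switching and averaging. More recently, Aldana-L\'opez \cite{ahc} proved that stabilizing gains exist for a class of homogeneous chains that includes EDCHO. That proof builds a Lyapunov function from Fenchel--Young gaps, in the spirit of the scalar construction of Cruz-Zavala and Moreno \cite{cruz}. It requires the convex conjugates of the potentials to be twice continuously differentiable, which has to be verified separately, and it selects the gains recursively from a bound on the derivative of the Lyapunov function. For the scalar differentiator, Seeber \cite{seeber} used a Lyapunov function of maximum type and obtained conditions on the ratios of consecutive gains.

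\subsection{Contributions}

In this work we prove convergence of EDCHO by showing that trajectories cross each face of a single compact set inwards. The functions that define the faces are the gaps of \cite{ahc}, written as Bregman distances, and we normalize the state as in \cite{cruz,ahc}. Taking a maximum of such terms, and the form of the resulting gain condition, follow the scalar analysis in \cite[Section 4.3 and Theorem 3.8]{seeber}.

Our simplification is that, on any connected graph, this set can be fixed once the last gain is known. Each face is then examined alone, and one constant gives the conditions on all the other gains. The existence of working gains thus needs no conjugate functions, second derivatives, recursive gain estimates, graph decomposition or prior results on differentiators. Unlike \cite{ahc}, we treat only EDCHO and do not propose a numerical tuning method.

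We also examine the stronger assertion in \cite{edcho} that gains of a stable scalar differentiator can be reused in the network. It fails as printed. We prove corrected versions by the same method, with a standard converse Lyapunov theorem as the only additional tool.

Section \ref{sec:problem} states the problem, and Section \ref{sec:protocol} gives the protocol and the main result, Theorem \ref{th:main}. Sections \ref{sec:towards}--\ref{sec:parameters} prepare its proof, which is completed in Section \ref{sec:convergence}. The counterexamples in Section \ref{sec:examples} are not used in that proof.

\subsection{Notation}

For $\alpha>0$ let $\sgn{x}{\alpha}=|x|^\alpha\operatorname{sign}(x)$. Let $\sgn{x}{0}=\operatorname{sign}(x)$ for $x\ne0$ and $\sgn{0}{0}=[-1,1]$. These maps act on vectors entrywise. The Euclidean norm is $\|\cdot\|$, and $\one$ is the vector of ones. Throughout, $\G$ is a connected undirected graph with $n\ge2$ nodes, $\ell$ edges, adjacency matrix $[a_{ij}]$ and incidence matrix $D\in\R^{n\times\ell}$. We write $\X=\one^\perp=\operatorname{range}D$. On $\X$ we have $\|D^Tz\|^2\ge c(\G)\|z\|^2$, where $c(\G)>0$ is the algebraic connectivity. A system is \emph{finite time stable} if its origin is Lyapunov stable and every solution reaches the origin in finite time.

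\section{Problem statement}\label{sec:problem}

Fix an order $m\ge0$. Agent $i$ knows a signal $u_i(t)$ whose $m$-th derivative is locally absolutely continuous. It has states $x_{i,0},\dots,x_{i,m}$ and outputs $y_{i,0},\dots,y_{i,m}$. Let $\bar u=\frac1n\sum_iu_i$. The goal and the assumptions are those of \cite{edcho}.

\begin{defn}
A solution achieves \emph{exact dynamic consensus} (EDC) if, for some $T>0$, it satisfies $y_{i,\mu}(t)=\bar u^{(\mu)}(t)$ for all $i$, all $0\le\mu\le m$ and all $t\ge t_0+T$.
\end{defn}

\begin{assum}\label{as:initial}
$\sum_ix_{i,\mu}(t_0)=0$ for $0\le\mu\le m$.
\end{assum}

\begin{assum}\label{as:bounded}
For a given $L>0$, $|u_i^{(m+1)}(t)-\bar u^{(m+1)}(t)|\le L$ for all $i$ and almost all $t\ge t_0$.
\end{assum}

The deviations in Assumption \ref{as:bounded} form a vector in $\Dist=\X\cap[-L,L]^n$. The protocol has to cancel this vector by a flow along the edges, so the relevant bound is
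\[
\LG=\sup_{d\in\Dist}\ \min\{\|f\|_\infty: Df=d\}\le L\sqrt{n/c(\G)}.
\]
The inequality follows by taking the $f$ of least Euclidean norm. For a tree, its right side is the constant $\tilde L$ of \cite[Section 5.1]{edcho}.

\section{The EDCHO algorithm}\label{sec:protocol}

With gains $k_0,\dots,k_m>0$ and the convention $x_{i,m+1}=0$, the protocol is
\begin{equation}\label{eq:protocol}
\dot x_{i,\mu}=x_{i,\mu+1}+k_\mu\sum_{j=1}^na_{ij}\sgn{y_{i,0}-y_{j,0}}{\frac{m-\mu}{m+1}},
\qquad y_{i,\mu}=u_i^{(\mu)}-x_{i,\mu},\qquad 0\le\mu\le m.
\end{equation}
Equations with set-valued terms are read as differential inclusions, with one value of the sign selected per oriented edge. This covers all Filippov solutions. Solutions exist for all $t\ge t_0$, since the right side grows at most linearly in the state \cite{filippov}.

In \cite{edcho} the gains are generated from $k_0$ and parameters $\lambda_1,\dots,\lambda_m>0$ by
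\begin{equation}\label{eq:gains}
k_\mu=\lambda_\mu k_{\mu-1}^{\frac{m-\mu}{m-\mu+1}},\qquad 1\le\mu\le m.
\end{equation}
Let $\kappa_0=1,\kappa_1,\dots,\kappa_m$ be the gains obtained for $k_0=1$, so that $k_\mu=\kappa_\mu k_0^{(m-\mu)/m}$. The parameters are tested on Levant's recursive system
$\dot\sigma_\mu=\sigma_{\mu+1}-\lambda_\mu\sgn{\sigma_\mu-\dot\sigma_{\mu-1}}{\frac{m-\mu}{m-\mu+1}}$ with $\dot\sigma_0=0$, which is the case $\theta=0$ in \cite{edcho}. With a disturbance bound $M>0$, successive substitution turns it into
\begin{equation}\label{eq:levant}
\dot\sigma_\mu=\sigma_{\mu+1}-\kappa_\mu\sgn{\sigma_1}{\frac{m-\mu}{m}},\qquad 1\le\mu\le m,\qquad \sigma_{m+1}\in[-M,M].
\end{equation}
To write its network version, let $\alpha_\mu=\frac{m+1-\mu}{m+1}$ and
\[
\phi_0(z)=z,\qquad \phi_\mu(z)=D\sgn{D^Tz}{\alpha_\mu}\quad(1\le\mu\le m+1).
\]
Lemma \ref{lem:inverse} below shows that $\phi_1$ is invertible on $\X$. The network version of \eqref{eq:levant}, with states $e_\mu\in\X$, is
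\begin{equation}\label{eq:netlevant}
\dot e_\mu=e_{\mu+1}-\kappa_\mu\phi_{\mu+1}\big(\phi_1^{-1}(e_1)\big),\qquad 1\le\mu\le m,\qquad e_{m+1}\in\Dist.
\end{equation}

\begin{thm}\label{th:main}
Let $\G$ be connected, let $m\ge1$, let Assumptions \ref{as:initial} and \ref{as:bounded} hold, and let the gains satisfy \eqref{eq:gains}. In each of the following cases, every solution of \eqref{eq:protocol} achieves EDC for all sufficiently large $k_0$.
\begin{enumerate}
\item[(a)] $\lambda_m>\LG$ and, for $1\le\mu<m$,
\begin{equation}\label{eq:lambda}
\lambda_\mu\ge(R\lambda_{\mu+1})^{\frac{m-\mu}{m-\mu+1}},
\end{equation}
where $R$ is a constant that depends only on $\G,m,L,\lambda_m$. If also $\lambda_m>L$, these parameters make \eqref{eq:levant} finite time stable for $M=L$.
\item[(b)] $\lambda_1,\dots,\lambda_m$ are any parameters that make \eqref{eq:netlevant} finite time stable.
\item[(c)] $\G$ is a tree, and $\lambda_1,\dots,\lambda_m$ are any parameters that make \eqref{eq:levant} finite time stable for $M=\LG$.
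\end{enumerate}
The threshold for $k_0$ does not depend on the signals or on the initial conditions. For $m=0$, under the same assumptions, every $k_0>\LG$ gives EDC.
\end{thm}

\begin{rem}
The main theorem of \cite{edcho} concludes EDC for large $k_0$, with parameters chosen so that \eqref{eq:levant} is finite time stable for $M=L$. It is introduced there as the statement that working gains exist, and case (a) proves this in full. If it is read as a statement about all such parameters, it is false, and cases (b) and (c) replace it. Section \ref{sec:examples} shows that in (c) one can neither use $M=L$ nor allow arbitrary connected graphs.
\end{rem}

\section{Towards convergence of EDCHO}\label{sec:towards}

Let $e_\mu=[y_{1,\mu},\dots,y_{n,\mu}]^T-\bar u^{(\mu)}\one$. Since $D^T\one=0$, the protocol gives
\begin{equation}\label{eq:error}
\begin{aligned}
\dot e_\mu&=e_{\mu+1}-k_\mu\phi_{\mu+1}(e_0),\qquad 0\le\mu<m,\\
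\dot e_m&=d-k_mDs,\qquad d\in\Dist,\quad s\in\sgn{D^Te_0}{0}.
\end{aligned}
\end{equation}
The sums $\one^Te_\mu$ form an unforced chain of integrators, which starts at zero by Assumption \ref{as:initial}. Hence $e=(e_0,\dots,e_m)$ stays in $\X^{m+1}$, and it suffices to prove that \eqref{eq:error} is finite time stable on that space.

For $0\le\mu\le m$, the map $\phi_\mu$ is the gradient of the $C^1$ function $F_\mu$ given by
\[
F_0(z)=\tfrac12\|z\|^2,\qquad F_\mu(z)=\frac1{1+\alpha_\mu}\sum_{j=1}^{\ell}|(D^Tz)_j|^{1+\alpha_\mu}\quad(\mu\ge1).
\]
On $\X$, $F_\mu(z)$ is at least a positive multiple of $\|z\|^{1+\alpha_\mu}$.

\begin{lem}\label{lem:inverse}
Let $0\le\mu\le m$. Then $(z-z')^T(\phi_\mu(z)-\phi_\mu(z'))>0$ for distinct $z,z'\in\X$, so $F_\mu$ is strictly convex on $\X$. Moreover, $\phi_\mu:\X\to\X$ is a bijection whose inverse is Lipschitz on bounded sets.
\end{lem}

\begin{proof}
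The case $\mu=0$ is trivial. Otherwise write $\alpha=\alpha_\mu$. On $[-A,A]$ the difference quotients of $\sgn{\cdot}{\alpha}$ are at least $\alpha A^{\alpha-1}$. Hence, if $D^Tz$ and $D^Tz'$ have their entries in $[-A,A]$,
\begin{equation}\label{eq:monotone}
(z-z')^T(\phi_\mu(z)-\phi_\mu(z'))\ge\alpha A^{\alpha-1}c(\G)\|z-z'\|^2.
\end{equation}
This gives the first claim and injectivity. For $w\in\X$, the function $F_\mu(z)-w^Tz$ has a minimizer in $\X$, which solves $\phi_\mu(z)=w$. It satisfies $F_\mu(z)\le w^Tz$, so it is bounded when $w$ is. The Lipschitz bound now follows from \eqref{eq:monotone} and the Cauchy--Schwarz inequality.
\end{proof}

Put $k_{-1}=1$ and define, for $0\le\mu\le m$,
\[
g_\mu=k_\mu/k_{\mu-1},\qquad w_\mu=e_\mu/k_{\mu-1},\qquad z_\mu=\phi_\mu^{-1}(w_\mu),
\]
together with $z_{m+1}=0$ and $g_{m+1}=0$. Writing $d=Df$ with $\|f\|_\infty\le\LG$, we obtain from \eqref{eq:error}
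\begin{equation}\label{eq:normalized}
\dot w_\mu=g_\mu\big(\phi_{\mu+1}(z_{\mu+1})-\phi_{\mu+1}(z_0)\big)\quad(\mu<m),\qquad
\dot w_m=g_mD(f/k_m-s).
\end{equation}
Call a time \emph{regular} for a solution if $e$ and all the $z_\mu$ are differentiable and \eqref{eq:error} holds at that time. By Lemma \ref{lem:inverse}, almost every time is regular.

\section{Contraction property of EDCHO}\label{sec:contraction}

For $\rho>0$ let $\Delta_\rho$ multiply each $e_\mu$ by $\rho^{m+1-\mu}$. A function $B$ is \emph{homogeneous of degree} $p$ if $B(\Delta_\rho e)=\rho^pB(e)$. Note that $\Delta_\rho$ multiplies every $z_\mu$ by $\rho^{m+1}$. The following property will be seen in Section \ref{sec:convergence} to imply finite time stability.

\begin{defn}\label{def:contraction}
System \eqref{eq:error} has the \emph{contraction property} if there are finitely many functions $B_j\ge0$ on $\X^{m+1}$ and constants $\delta_j,\gamma>0$ such that:
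\begin{enumerate}
\item[(i)] the $B_j$ are locally Lipschitz and homogeneous of positive degrees, and their only common zero is the origin;
\item[(ii)] along every solution, $\dot B_j\le-\gamma$ at each regular time at which the state is on the \emph{$j$-th face}, that is, $B_j=\delta_j$ and $B_i\le\delta_i$ for all $i$.
\end{enumerate}
\end{defn}

\subsection{Contraction for separated gains}\label{sec:separated}

The next lemma is the core of the proof. The idea is that, when $g_0\gg\dots\gg g_m$, each $z_\mu$ follows the slower $z_{\mu+1}$, and $z_m$ follows $z_{m+1}=0$.

\begin{lem}\label{lem:core}
Let $k_m>\LG$. There is $R>0$, depending only on $\G$, $m$ and $\LG/k_m$, such that \eqref{eq:error} has the contraction property whenever
\begin{equation}\label{eq:ratio}
k_\mu^2\ge R\,k_{\mu-1}k_{\mu+1},\qquad 0\le\mu<m.
\end{equation}
\end{lem}

\begin{proof}
\emph{The functions.} For $0\le\mu\le m$ take the Bregman distance
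\[
B_\mu=F_\mu(z_{\mu+1})-F_\mu(z_\mu)-w_\mu^T(z_{\mu+1}-z_\mu),\qquad w_\mu=\phi_\mu(z_\mu).
\]
By Lemma \ref{lem:inverse}, it is locally Lipschitz in $e$, nonnegative, and zero exactly when $z_\mu=z_{\mu+1}$. It is homogeneous of degree $(m+1)(1+\alpha_\mu)$, so (i) holds. As a function of $z=(z_0,\dots,z_m)$ it does not involve the gains. Euler's identity gives
\[
B_\mu=F_\mu(z_{\mu+1})+\alpha_\mu F_\mu(z_\mu)-\phi_\mu(z_\mu)^Tz_{\mu+1},
\]
which tends to infinity with $\|z_\mu\|$, uniformly for bounded $z_{\mu+1}$. Therefore, bounds on all the $B_\mu$ bound $z_m,\dots,z_0$ in turn.

\emph{Their derivatives.} At a regular time the terms in $\dot z_\mu$ cancel, leaving
\begin{equation}\label{eq:Bdot}
\dot B_\mu=(z_\mu-z_{\mu+1})^T\dot w_\mu+\big(\phi_\mu(z_{\mu+1})-w_\mu\big)^T\dot z_{\mu+1}.
\end{equation}
By \eqref{eq:normalized}, the first term is at most $-g_\mu P_\mu(z)$, where
\begin{align*}
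P_\mu&=(z_\mu-z_{\mu+1})^T\big(\phi_{\mu+1}(z_0)-\phi_{\mu+1}(z_{\mu+1})\big),\qquad \mu<m,\\
P_m&=\|D^Tz_0\|_1-\|D^T(z_0-z_m)\|_1-(\LG/k_m)\|D^Tz_m\|_1.
\end{align*}
For $P_m$ we used $s^TD^Tz_0=\|D^Tz_0\|_1$ and $\|s\|_\infty\le1$. Each $P_\mu$ is continuous. By Lemma \ref{lem:inverse} and $k_m>\LG$,
\begin{equation}\label{eq:positive}
P_\mu(z)>0\quad\text{whenever}\quad z_0=z_\mu\ne z_{\mu+1}.
\end{equation}

\emph{The thresholds.} Put $\delta_m=1$. Given $\delta_\mu,\dots,\delta_m$ with $\mu\ge1$, consider for $\eta>0$ the nested compact sets
\[
\{z:\ B_\nu\le\eta\ (\nu<\mu),\quad B_\mu=\delta_\mu,\quad B_\nu\le\delta_\nu\ (\nu>\mu),\quad P_\mu\le0\}.
\]
A point in all of them would have $z_0=\dots=z_\mu\ne z_{\mu+1}$, contrary to \eqref{eq:positive}. So the set is empty for some $\eta$, and we put $\delta_{\mu-1}=\min\{\eta,\delta_\mu\}$. All thresholds chosen afterwards are at most $\eta$. Hence $P_\mu>0$ on the $\mu$-th face of the compact set
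\[
\K=\{z: B_\nu\le\delta_\nu\text{ for all }\nu\}.
\]
For $\mu=0$ the same holds directly by \eqref{eq:positive}. By compactness there is $c>0$ such that $P_\mu\ge c$ on the $\mu$-th face, for every $\mu$.

\emph{The gains.} On $\K$, \eqref{eq:normalized} bounds $\|\dot w_\nu\|$ by a constant times $g_\nu$. The same is then true of $\|\dot z_\nu\|$, because $\phi_\nu^{-1}$ is Lipschitz on bounded sets. Thus, on the $\mu$-th face, \eqref{eq:Bdot} gives
\[
\dot B_\mu\le-c\,g_\mu+C\,g_{\mu+1},
\]
where $c,C>0$ depend only on $\G$, $m$ and $\LG/k_m$. Take $R=2C/c$. Condition \eqref{eq:ratio} says that $g_\mu\ge Rg_{\mu+1}$, so $\dot B_\mu\le-cg_\mu/2$ and (ii) holds.
\end{proof}

\subsection{Contraction for prescribed parameters}

Cases (b) and (c) use the same argument with only two faces. This subsection is not needed for case (a).

\begin{lem}\label{lem:prescribed}
Let $m\ge1$ and let \eqref{eq:netlevant} be finite time stable. With the gains \eqref{eq:gains}, system \eqref{eq:error} has the contraction property for all sufficiently large $k_0$.
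\end{lem}

\begin{proof}
Let $g=k_0^{(m+1)/m}$, $v=ge_0$, $\hat v=\phi_1^{-1}(e_1)=gz_1$ and $\mathbf e=(e_1,\dots,e_m)$. Since $k_\mu\phi_{\mu+1}(e_0)=\kappa_\mu\phi_{\mu+1}(v)$, system \eqref{eq:error} becomes
\[
\dot v=g\big(\phi_1(\hat v)-\phi_1(v)\big),\qquad \dot{\mathbf e}\in H(v,\mathbf e).
\]
Here $H$ is the right side of \eqref{eq:netlevant} with $v$ in place of $\hat v$. It is locally bounded, has a closed graph and convex values, and does not depend on $k_0$. Let $W(\mathbf e)$ be the function given for \eqref{eq:netlevant} by Proposition \ref{prop:converse} in Appendix \ref{app:converse}. The pair $W$ and $B=\|v-\hat v\|^2$ satisfies (i).

The sets $\{(v,\mathbf e,\xi):W=1,\ B\le\delta,\ \xi\in H(v,\mathbf e)\}$ are compact and nested. The continuous function $\nabla W(\mathbf e)^T\xi$ is negative on the one with $\delta=0$, and hence on one with some $\delta>0$. Fix this $\delta$. Then $\dot W$ is bounded above by a negative constant on the face $W=1$, $B\le\delta$.

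On the other face, $B=\delta$ and $W\le1$, the derivative $\dot e_1$ is bounded independently of $k_0$. By Lemma \ref{lem:inverse}, so is $\dot{\hat v}$, and
\[
\dot B=-2g(v-\hat v)^T\big(\phi_1(v)-\phi_1(\hat v)\big)-2(v-\hat v)^T\dot{\hat v}\le-cg+C
\]
with $c,C>0$ independent of $k_0$. Hence (ii) holds once $g>C/c$.
\end{proof}

\section{Parameter design for EDCHO}\label{sec:parameters}

We now express \eqref{eq:ratio} through the parameters $\lambda_\mu$. Observe also that \eqref{eq:levant} is system \eqref{eq:error} of order $m-1$, with $D=1$, $\X=\R$, $\Dist=[-M,M]$ and gains $\kappa_1,\dots,\kappa_m$. Lemmas \ref{lem:inverse} and \ref{lem:core}, and Lemma \ref{lem:homogeneity} below, apply to it with the same proofs, reading $1$ for $c(\G)$ and $M$ for $\LG$.

\begin{cor}\label{cor:parameters}
Let $m\ge1$, let the gains satisfy \eqref{eq:gains}, and put $\lambda_0=k_0$.
\begin{enumerate}
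\item[(1)] If $\lambda_m>\LG$, there is $R=R(\G,m,\LG/\lambda_m)$ such that \eqref{eq:lambda} for $0\le\mu<m$ implies the contraction property for \eqref{eq:error}.
\item[(2)] If $\lambda_m>M$, there is $R=R(m,M/\lambda_m)$ such that \eqref{eq:lambda} for $1\le\mu<m$ implies the contraction property for \eqref{eq:levant}.
\end{enumerate}
\end{cor}

\begin{proof}
We have $k_m=\kappa_m=\lambda_m$. For $j=m-\mu\ge1$, \eqref{eq:gains} gives $k_{\mu-1}=(k_\mu/\lambda_\mu)^{(j+1)/j}$ and $k_{\mu+1}=\lambda_{\mu+1}k_\mu^{(j-1)/j}$. Therefore
\[
\frac{k_\mu^2}{k_{\mu-1}k_{\mu+1}}=\frac{\lambda_\mu^{(j+1)/j}}{\lambda_{\mu+1}},
\]
and for $\mu\ge1$ the same identity holds with $\kappa$ in place of $k$. Thus \eqref{eq:lambda} is exactly \eqref{eq:ratio}, and Lemma \ref{lem:core} gives both items.
\end{proof}

\section{Convergence of EDCHO}\label{sec:convergence}

Homogeneity extends the estimate on the faces to the whole space.

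\begin{lem}\label{lem:homogeneity}
The contraction property implies that \eqref{eq:error} is finite time stable.
\end{lem}

\begin{proof}
Let $p_j$ be the degree of $B_j$, and put
\[
V_j=(B_j/\delta_j)^{1/p_j},\qquad V=\max_jV_j,\qquad \gamma'=\min_j\frac{\gamma}{p_j\delta_j}.
\]
The function $V$ is continuous, positive definite and homogeneous of degree one. By (ii), $\dot V_j\le-\gamma'$ at regular times with $V_j=V=1$. If $e(t)$ solves \eqref{eq:error}, so does $\Delta_{1/\rho}e(\rho t)$. This rescaling maps regular times to regular times, divides $V_j$ by $\rho$, and leaves $\dot V_j$ unchanged. Hence $\dot V_j\le-\gamma'$ at all regular times with $V_j=V>0$.

Where it is positive, $V(e(t))$ is locally absolutely continuous. At almost every such time, $\dot V=\dot V_j$ for an index $j$ attaining the maximum, because $V-V_j$ has a minimum at that time. Consequently
\[
V(e(t))\le\max\{0,\ V(e(t_0))-\gamma'(t-t_0)\},\qquad t\ge t_0.\qedhere
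\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Section \ref{sec:towards} and Lemma \ref{lem:homogeneity}, it suffices to establish the contraction property. For $m=0$ this is Lemma \ref{lem:core}.

In case (a), Corollary \ref{cor:parameters}(1) applies to every $k_0\ge(R\lambda_1)^{m/(m+1)}$. If $\lambda_m>L$, take $R$ at least as large as the constant of item (2) for $M=L$. Then \eqref{eq:levant} is finite time stable as well.

Case (b) is Lemma \ref{lem:prescribed}.

In case (c), $D$ is a bijection from $\R^\ell$ to $\X$. Write $e_\mu=D\sigma_\mu$ in \eqref{eq:netlevant}, for $1\le\mu\le m+1$, so that $\|\sigma_{m+1}\|_\infty\le\LG$. For $\hat v=\phi_1^{-1}(e_1)$, injectivity of $D$ gives $\sigma_1=\sgn{D^T\hat v}{m/(m+1)}$, and so $\phi_{\mu+1}(\hat v)=D\sgn{\sigma_1}{(m-\mu)/m}$. Thus each edge component of $(\sigma_1,\dots,\sigma_m)$ solves \eqref{eq:levant} with $M=\LG$. It follows that \eqref{eq:netlevant} is finite time stable, and case (b) applies.
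\end{proof}

\section{Counterexamples}\label{sec:examples}

This section shows why stability of the scalar system is not enough. The first example also shows that the threshold $\LG$ in Theorem \ref{th:main}(a) cannot be lowered.

\begin{prop}\label{prop:cut}
If $k_m<\LG$, there are signals satisfying Assumption \ref{as:bounded} for which no solution of \eqref{eq:protocol} achieves EDC. On the path with four nodes, for each $m\ge1$, this happens for every $k_0>0$ with some parameters that make \eqref{eq:levant} finite time stable for $M=L$.
\end{prop}

\begin{proof}
Choose $d\in\Dist$ that is not of the form $Df$ with $\|f\|_\infty\le k_m$, and let $u_i=d_it^{m+1}/(m+1)!$. Then $\dot e_m=d-k_mDs\ne0$ almost everywhere, so $e_m$ vanishes on no interval.

On the path, $d=[L,L,-L,-L]^T$ forces a flow of size $2L$ on the middle edge, so $\LG\ge2L$. By Corollary \ref{cor:parameters}(2) and Lemma \ref{lem:homogeneity}, some parameters with $\lambda_m=3L/2$ make \eqref{eq:levant} finite time stable for $M=L$. They give $k_m=3L/2<\LG$ for every $k_0$.
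\end{proof}

The second example uses zero signals, which satisfy Assumption \ref{as:bounded} for every $L>0$. Hence no graph-dependent rescaling of $L$ extends Theorem \ref{th:main}(c) to all connected graphs.

\begin{prop}\label{prop:cycles}
Let $m=3$ and let $\lambda_1,\lambda_2,\lambda_3>0$ be arbitrary. There is a connected simple graph with the following property. For every $k_0\ge1$, protocol \eqref{eq:protocol} with the gains \eqref{eq:gains} and $u_i\equiv0$ has a solution that satisfies Assumption \ref{as:initial} and does not achieve EDC.
\end{prop}

\begin{proof}
We construct a graph with an invariant line on which the dynamics are unstable. Let $p\ge2$ be an integer and $h=p^8$. Give each node $(a,b)\in\{1,\dots,h\}^2$ the label $\zeta_{(a,b)}=a-b$, and form a multigraph with two kinds of edges.
\begin{itemize}
\item \emph{Short edges.} Join $(a,b)$ to $(a+1,b)$ by $p^3a(h-a)$ edges, and to $(a,b+1)$ by $p^3b(h-b)$ edges.
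\item \emph{Long edges.} Join by one edge any two nodes whose labels differ by $h$.
\end{itemize}
We compute the entry of $D\sgn{D^T\zeta}{\alpha}$ at $(a,b)$. Since $(a-1)(h-a+1)-a(h-a)=2a-h-1$, the short edges contribute $2p^3(a-b)$. There are $h-|r|$ nodes with label $r$, for $|r|\le h$. A node with label $r$ therefore has $|r|$ long edges, all leading to labels of the opposite sign, and they contribute $h^\alpha r$. Thus
\begin{equation}\label{eq:eigen}
D\sgn{D^T\zeta}{j/4}=q_j\zeta,\qquad q_j=2p^3+p^{2j},\qquad j=0,1,2,3.
\end{equation}

To obtain a simple graph, let $J$ be the largest multiplicity and replace each node by $J$ copies with the same label, indexed modulo $J$. Replace each bundle of $l$ parallel edges by joining copy $i$ of one end to copies $i,\dots,i+l-1$ of the other end, for all $i$. This preserves \eqref{eq:eigen} and $\one^T\zeta=0$. The new graph is connected: the copies with a fixed index contain a grid, and the short edges link consecutive indices.

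Put $\hat k_\mu=k_\mu q_{3-\mu}$ and
\[
\varepsilon=\hat k_3^{1/3}\hat k_0^{-4/3},\qquad
\beta_1=\hat k_1\hat k_0^{-2/3}\hat k_3^{-1/3},\qquad
\beta_2=\hat k_2\hat k_0^{-1/3}\hat k_3^{-2/3}.
\]
By \eqref{eq:eigen}, each solution $\xi$ of the scalar system \eqref{eq:scalar} in Appendix \ref{app:unstable} gives a solution
\[
e_0=\varepsilon\hat k_3\xi_0\zeta,\qquad e_\mu=\hat k_3\xi_\mu\zeta\quad(\mu=1,2,3)
\]
of \eqref{eq:error} with $d=0$. It is also a Filippov solution, since no entry of $D^T\zeta$ is zero. The protocol state is $x=-e$, which satisfies Assumption \ref{as:initial}.

As $p\to\infty$, the numbers $q_0,q_1,q_2,q_3$ have orders $p^3,p^3,p^4,p^6$. Since $k_\mu=\kappa_\mu k_0^{(3-\mu)/3}$, the numbers $\beta_1,\beta_2$ do not depend on $k_0$ and are $O(1/p)$. Also, $\varepsilon=O(p^{-7})$ uniformly in $k_0\ge1$. For large $p$, Proposition \ref{prop:unstable} provides a solution that does not tend to zero.
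\end{proof}

\section{Conclusions}

Under Assumptions \ref{as:initial} and \ref{as:bounded}, EDCHO converges in finite time on every connected undirected graph if $k_m>\LG$ and $k_\mu^2\ge Rk_{\mu-1}k_{\mu+1}$ for $0\le\mu<m$. The proof rests on one derivative identity and one compactness argument, and the threshold $\LG$ is sharp. Parameters of a stable scalar differentiator can be reused on trees after rescaling the disturbance bound, but not on general graphs. The constant $R$ is obtained by compactness, and we have not estimated its size.

\appendix

\section{Auxiliary result on homogeneous inclusions}\label{app:converse}

The following converse Lyapunov theorem is used only in Lemma \ref{lem:prescribed}.

\begin{prop}[\cite{nakamura,bernuau}]\label{prop:converse}
Let $\Lambda_\rho=\operatorname{diag}(\rho^{r_1},\dots,\rho^{r_N})$ with all $r_i>0$. Let $\Phi$ be an upper semicontinuous set-valued map on $\R^N$ with nonempty compact convex values, such that $\Phi(\Lambda_\rho x)=\rho^{-1}\Lambda_\rho\Phi(x)$ for all $x$ and all $\rho>0$. Suppose that the origin of $\dot x\in\Phi(x)$ is Lyapunov stable and attracts every solution. Then there are $p>0$ and a positive definite $C^1$ function $W$ such that $W(\Lambda_\rho x)=\rho^pW(x)$, and $\nabla W(x)^T\xi<0$ for all $x\ne0$ and $\xi\in\Phi(x)$.
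\end{prop}

\section{Auxiliary result on scalar instability}\label{app:unstable}

This appendix is used only in Proposition \ref{prop:cycles}. With $\omega=\sgn{\xi_0}{1/4}$, consider
\begin{equation}\label{eq:scalar}
\varepsilon\dot\xi_0=\xi_1-\omega^3,\qquad
\dot\xi_1=\xi_2-\beta_1\sgn{\omega}{2},\qquad
\dot\xi_2=\xi_3-\beta_2\omega,\qquad
\dot\xi_3\in-\sgn{\omega}{0}.
\end{equation}

\begin{prop}\label{prop:unstable}
There is $\varepsilon_0>0$ such that, for $\varepsilon,\beta_1,\beta_2\in(0,\varepsilon_0]$, no solution of \eqref{eq:scalar} with $\xi(0)=(0,0,1,0)$ tends to zero.
\end{prop}

\begin{proof}
We use a function $E$ of Chetaev type. Let
\[
N=\max\{|\xi_1|^{1/3},|\xi_2|^{1/2},|\xi_3|\},\qquad E=\tfrac12\xi_2^2-\xi_1\xi_3-\varepsilon|\xi_0|.
\]
Almost everywhere,
\begin{equation}\label{eq:Edot}
\dot E=|\omega|^3-\beta_2\xi_2\omega+\beta_1\xi_3\sgn{\omega}{2}.
\end{equation}
On the set where $\xi_0=0$, this uses that $\dot\xi_0=0$, and hence $\xi_1=0$, almost everywhere there.

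First let the three parameters lie in $(0,1/10]$, and consider any solution with $N(0)=1$ and $|\omega(0)|\le2$. While $N>0$ and $|\omega|\le3N$, the last three equations give $|\dot N|\le1$. If moreover $|\omega|\ge2N$, the first equation gives $\frac{d}{dt}|\omega|\le-7/(32\varepsilon)<-2$. So $|\omega|-2N$ cannot become positive, and
\[
|\omega|\le2N,\qquad \tfrac12\le N\le\tfrac32\qquad\text{on }[0,\tfrac12].
\]

There is $c>0$ such that $\int_0^{1/2}|\omega|^3dt\ge c$ for all these solutions and parameters. Otherwise, along a sequence of them, every positive power of $|\omega|$ would tend to zero in $L^1$. The first three equations would then show, in turn, that $\xi_1$, $\xi_2$ and $\xi_3$ tend to zero as distributions on $(0,\frac12)$. These functions are uniformly bounded and uniformly Lipschitz, so they would tend to zero uniformly, contradicting $N(0)=1$.

Take $\varepsilon_0=\min\{1/10,c/11\}$. For parameters in $(0,\varepsilon_0]$, \eqref{eq:Edot} gives $E(\frac12)-E(0)\ge c-11\varepsilon_0\ge0$.

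Now start at $(0,0,1,0)$, and put $\tau_0=0$ and $\tau_{j+1}=\tau_j+N(\tau_j)/2$. System \eqref{eq:scalar} is invariant under $\xi_\mu(t)\mapsto\rho^{\mu-4}\xi_\mu(\rho t)$. Applying the preceding estimates with $\rho=N(\tau_j)$ shows by induction that $N>0$, $|\omega|\le2N$ and $E\ge1/2$ at every $\tau_j$. Since $E\le\frac32N^4$, we get $N(\tau_j)^4\ge1/3$. Hence $\tau_j\to\infty$, and the solution does not tend to zero.
\end{proof}

\end{document}
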